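# Sharp Approximation Rates for the Primal Kernel Multilinear Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Multilinear Singular Value Decomposition (MLSVD) of Wesel and Batselier acts on a tensor built from $D$ feature maps and a compatibility tensor. Its primal formulation is cheap only when the number $M$ of features is small. For $D=2$, every kernel with bounded features and a bounded compatibility matrix can be approximated at the Monte Carlo rate $M^{-1/2}$. We show that this fails for every $D\ge3$, and we determine the correct rates. The worst-case error in the $p$-th mean, $2\le p<\infty$, has exact order $M^{-D/(p(D-1)+2)}$. A small fixed entrywise error on $N$ samples takes on the order of $(N^{D-1}\log N)^{1/D}$ features. If the approximating model must itself be bounded, the rate drops to $M^{-1/p}$, and entrywise accuracy takes on the order of $N$ features. The lower bounds cover all choices of features, including data-dependent ones.

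**Keywords:** Multilinear Singular Value Decomposition · Tucker Decomposition · Kernel Approximation · Random Features · Lower Bounds

## 1 Introduction

Since the work of Rahimi and Recht [16], a standard way to scale up a kernel machine has been to approximate its kernel with a few features and solve the primal problem. For kernel matrices this always works. If $K_{ij}=\phi_1(i)^{\mathrm T}C\phi_2(j)$ with unit features and $\|C\|\le1$, the Johnson–Lindenstrauss lemma gives entrywise error $\varepsilon$ with $O(\varepsilon^{-2}\log N)$ features [17]. Symmetry and positivity play no role, so the kernel SVD of Suykens [18] is covered too.

Wesel and Batselier [21] replace the matrix $C$ by a *compatibility tensor* coupling $D$ feature maps. For $D=3$, their primal representation costs $O(NM^2)$ and their dual representation costs $O(N^3)$. They propose studying approximations of kernel tensors by feature maps and cores, so that this saving can be realized.

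We determine how far this proposal can go when the features are bounded and the compatibility tensor has bounded spectral norm. The table gives the worst-case number of features per mode needed for error $\varepsilon$. The last two columns are proved here.

| Error | $D=2$ | $D\ge3$ | $D\ge3$, bounded model |
|---|---|---|---|
| $p$-th mean, $2\le p<\infty$, all $N$ | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-(p(D-1)+2)/D})$ | $\Theta(\varepsilon^{-p})$ |
| entrywise, small fixed $\varepsilon$ | $O(\log N)$ | $\Theta((N^{D-1}\log N)^{1/D})$ | $\Theta(N)$ |

Thus the Monte Carlo rate holds in the mean square and for no $p>2$. For $D=3$ and fixed entrywise accuracy, the primal cost can be brought down to $N^{7/3}(\log N)^{2/3}$ and no further.

Section 2 fixes the setting. Section 3 proves the bounds and treats special cases. Section 4 discusses earlier work, and Section 5 lists what remains open.

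## 2 Background

Unless stated otherwise, $D\ge3$ is fixed. Tensors are calligraphic, $I=(i_1,\dots,i_D)$ is a multi-index, and $X_{(d)}$ is the mode-$d$ unfolding of $\mathcal X$. A *fibre* is obtained by fixing all indices but one. We identify a tensor with its multilinear form. The *spectral norm* $\|\mathcal X\|_\sigma$ is the maximum of that form over unit vectors, and $\|\mathcal X\|_F$ is the Frobenius norm. For a tensor of side $N$ we put

$$\|\mathcal X\|_p=\Big(N^{-D}\sum_I|\mathcal X_I|^p\Big)^{1/p},\qquad \|\mathcal X\|_\infty=\max_I|\mathcal X_I|.$$

Positive constants $c,C$, and those implied by $\asymp$, depend only on $D$, and on $p$ in statements about a fixed finite $p$.

**Definition 2.1 (Primal model).** A *model* of dimensions $(M_1,\dots,M_D)$ consists of feature matrices $\Phi_d\in\mathbb R^{N\times M_d}$, with rows $\phi_d(i)$, and a compatibility tensor $\mathcal C\in\mathbb R^{M_1\times\dots\times M_D}$. As in [21], its kernel tensor is

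$$\mathcal K_I=\mathcal C\big(\phi_1(i_1),\dots,\phi_D(i_D)\big).$$

The *norm* of the model is $\|\mathcal C\|_\sigma\prod_d\max_i\|\phi_d(i)\|$. A kernel tensor is *normalized* if it has a model of norm at most one, of any dimensions.

For a normalized kernel tensor we may assume $\|\mathcal C\|_\sigma\le1$ and $\|\phi_d(i)\|\le1$, so its entries lie in $[-1,1]$. Restricting $\mathcal C$ to the spans of the features, we may also assume $\phi_d(i)\in\mathbb R^N$. Infinite-dimensional feature maps are therefore included. Taking identity feature matrices shows that every tensor of spectral norm at most one is normalized.

**Definition 2.2 (Worst-case error).** Let

$$e_p(N;M_1,\dots,M_D)=\sup_{\mathcal K}\ \inf_{\mathcal L}\ \|\mathcal K-\mathcal L\|_p,$$

where $\mathcal K$ is normalized and $\mathcal L$ has a model of dimensions $(M_1,\dots,M_D)$. Equivalently, $\mathcal L$ has multilinear rank at most $(M_1,\dots,M_D)$ [6]. We write $e_p(N,M)$ when all $M_d=M$. We write $e_p^\Gamma(N,M)$ when, in addition, the model of $\mathcal L$ must have norm at most $\Gamma$.

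These errors are almost monotone in the sample size:

$$e_p(n,M)\le 2^{D/p}e_p(N,M)\qquad(n\le N),\tag{1}$$

and likewise for $e_p^\Gamma$. To see this, enlarge a kernel tensor of side $n$ to side $N$ by repeating every sample at least $\lfloor N/n\rfloor\ge N/(2n)$ times. Approximate the enlarged tensor, and restrict the approximation to one random copy of each sample in each mode. The expected $p$-th power of the error grows by at most $2^D$. The maximum error does not grow.

We use four standard facts.

**(F1) Nets [20].** A $\delta$-separated subset of the unit ball of an $r$-dimensional normed space has at most $(1+2/\delta)^r$ points. So the ball has a $\delta$-net of size at most $(3/\delta)^r$ for $\delta\le1$. Using $1/(2D)$-nets of the sphere, the spectral norm of a tensor of side $n$ is at most twice its largest absolute value on a fixed set of at most $(5D)^{Dn}$ tuples of unit vectors.

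**(F2) Talagrand's inequality [11, Corollary 4.10].** If $f$ is a convex $1$-Lipschitz function of independent variables in $[-1,1]$, then $\mathbb P(|f-\operatorname{med}f|\ge t)\le4e^{-t^2/16}$.

**(F3) Gaussian matrices [20].** Let $S\in\mathbb R^{M\times n}$ have independent $\mathcal N(0,1/M)$ entries, and let $2\le q\le M\le n$ and $\|x\|\le1$. Bernstein's inequality and Gaussian concentration give, with an absolute constant $C$,

$$\big(\mathbb E|\langle(S^{\mathrm T}S-\mathrm{Id})x,v\rangle|^q\big)^{1/q}\le C\sqrt{q/M}\,\|v\|,\qquad \mathbb P(\|Sx\|>3)\le e^{-2M},$$

$$\big(\mathbb E\|S\|^{2q}\big)^{1/2q}\le C\sqrt{n/M},\qquad \big(\mathbb E\|Sx\|^{2q}\big)^{1/2q}\le C.$$

**(F4) Clipped Rademacher sums.** Let $\bar t$ denote $t$ clipped to $[-1,1]$. For vectors $v_1,\dots,v_r$ of norm at most one and independent signs $\epsilon_j$, put $F=\sup_{\|w\|\le R}\sum_j\epsilon_j\overline{\langle w,v_j\rangle}$. The contraction principle [12, Theorem 4.12] gives $\mathbb EF\le2R\sqrt r$. The bounded differences inequality gives $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(2r)}$.

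## 3 Approximation Rates for the Primal Formulation

All our lower bounds use one random tensor, which has about $n^{D-1}$ or more entries equal to $\pm1$ and a small spectral norm. We construct it first.

Let $n\ge100$ and $1/n\le\rho\le1$, and put $s=\rho n$ and $k=\rho n^D$. The assumption $D\ge3$ enters through

$$k\ge n^{D-1}\ge n^2.\tag{2}$$

Let $\mathcal B$ have side $n$ and independent entries, equal to $1$ and to $-1$ with probability $\rho/2$ each, and to $0$ otherwise. Let $\Omega$ be its support. Let $\Omega'$ consist of those $I\in\Omega$ for which every fibre through $I$ contains at most $1440Ds$ other points of $\Omega$. Let $\mathcal A$ equal $\mathcal B$ on $\Omega'$ and zero elsewhere.

The next statement is a signed and trimmed variant of known estimates [13, 22]. We include a short proof based on the light–heavy decomposition of Kahn and Szemerédi [8].

**Theorem 3.1 (Sparse compatibility tensors).** *There is $C_*\ge1$, depending only on $D$, such that with probability at least $4/5$,*

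$$0.9k\le|\Omega|\le1.1k,\qquad|\Omega\setminus\Omega'|\le k/144,\qquad\|\mathcal A\|_\sigma\le C_*\sqrt s.\tag{3}$$

*Proof.* The first property fails with probability at most $100/k\le0.01$, by Chebyshev's inequality. By Markov's inequality, each point of $\Omega$ is removed with probability at most $1/1440$. The second property therefore fails with probability at most $0.1$.

For unit vectors $x_1,\dots,x_D$, put $x_I=\prod_dx_d(i_d)$. Call $I$ *light* if $|x_I|\le\sqrt s/n$, and *heavy* otherwise.

*Light indices.* The variable $W=(n^2/s)\sum_{I\in\Omega\text{ light}}x_I^2$ is a sum of independent $[0,1]$-valued variables and has mean at most $n$. Hence $\mathbb Ee^W\le e^{2n}$. With probability at least $0.99$, we have $W\le Cn$ for every tuple in the net of (F1).

Condition on such an $\Omega$. The signs remain independent, so Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_{I\text{ light}}\mathcal A_Ix_I\Big|>t\sqrt s\Big)\le2e^{-t^2n/(2C)}.$$

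For a large constant $t$, with probability at least $0.99$ all light sums on the net are at most $t\sqrt s$ in absolute value.

*Heavy indices.* Let $x_d^*(j)$ be the $j$-th largest absolute coordinate of $x_d$. For $r=1,2,4,\ldots\le n$, let the block $B_{d,r}$ contain the coordinates of ranks $r,\dots,\min(2r-1,n)$. Let $\alpha_r\le1$ be the least integer power of two with

$$\alpha_r\ge\max\Big\{r\max_dx_d^*(r)^2,\ (r/n)^{1/4}\Big\}.$$

We have $\sum_rrx_d^*(r)^2\le2$ and $\sum_r(r/n)^{1/4}\le7$, so $\sum_r\alpha_r\le C_0:=4D+14$.

Put $y_d(i)=\sqrt{\alpha_r/r}$ for $i\in B_{d,r}$, and $y_I=\prod_dy_d(i_d)$. Then $|x_I|\le y_I$ and $\|y_d\|^2\le C_0$. Let $r(I)$ be the largest label of a block containing a coordinate of $I$, and let $b_r=\sqrt s\,\alpha_r/r$.

First consider indices with $y_I>b_{r(I)}$. Choose a mode $d$ attaining $r(I)$, and write $y_I=y_d(i_d)w$ with $w=\prod_{e\ne d}y_e(i_e)$. Since $b_{r(I)}=\sqrt s\,y_d(i_d)^2$, we get $y_d(i_d)<w/\sqrt s$ and hence $y_I<w^2/\sqrt s$. Every fibre has at most $Cs$ points of $\Omega'$. These indices therefore contribute at most $D\cdot Cs\cdot C_0^{D-1}/\sqrt s=O(\sqrt s)$.

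The remaining heavy indices contribute at most $\sum_rH_r$, where

$$H_r=\sum\big\{y_I:\ I\in\Omega,\ r(I)=r,\ \sqrt s/n<y_I\le b_r\big\}.$$

For fixed vectors,

$$\sum_r\mathbb EH_r\le\rho\,\frac n{\sqrt s}\sum_Iy_I^2\le C_0^D\sqrt s.$$

Put $\ell_r=\log(en/r)$ and $\theta=\ell_r/(2b_r)$. For $0\le y\le b_r$ we have $e^{\theta y}-1-\theta y\le(y/b_r)^2e^{\theta b_r}$. Using $\alpha_r^2\ge\sqrt{r/n}$, we obtain

$$\log\mathbb Ee^{\theta(H_r-\mathbb EH_r)}\le\frac sn\cdot\frac{C_0^Dr^2}{s\alpha_r^2}\cdot\sqrt{\frac{en}r}\le2C_0^Dr.$$

Consequently,

$$\mathbb P\big(H_r>\mathbb EH_r+2t\sqrt s\,\alpha_r\big)\le\exp(-tr\ell_r+2C_0^Dr).$$

The variable $H_r$ depends on the vectors only through the blocks $B_{d,r'}$ and the numbers $\alpha_{r'}$ with $r'\le r$. Each block has at most $e^{r'\ell_{r'}}$ possible values, and each $\alpha_{r'}$ has at most $e^{\ell_{r'}}$. Since $\sum_{r'\le r}r'\ell_{r'}\le4r\ell_r$, there are at most $e^{4(D+1)r\ell_r}$ possibilities in all.

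Take $t$ to be a large constant, and apply a union bound over these possibilities and over $r$. With probability at least $0.99$, we have $\sum_rH_r\le(C_0^D+2tC_0)\sqrt s$ for all unit vectors at once. Adding the three contributions and applying (F1) finishes the proof. ∎

The next lemma replaces the set of all low-rank tensors by finitely many linear spaces.

**Lemma 3.2.** *Let $M_d\le n$ for all $d$. There is a family $\mathfrak E$ of linear spaces of tensors, each of dimension at most $\prod_dM_d$, with*

$$\log|\mathfrak E|\le n\log(360D/\sqrt\rho)\sum_{d:\,M_d<n}M_d,$$

*such that every $\mathcal L$ of multilinear rank at most $(M_1,\dots,M_D)$ lies within Frobenius distance $\sqrt\rho\,\|\mathcal L\|_F/120$ of some $E\in\mathfrak E$.*

*Proof.* Let $\delta=\sqrt\rho/(120D)$. If $M_d<n$, take a $\delta$-net of the operator-norm unit ball of $\mathbb R^{n\times M_d}$, and collect the column spaces of its members. If $M_d=n$, take only $\mathbb R^n$. Let $\mathfrak E$ consist of the tensor products of these spaces.

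Suppose the orthonormal columns of $U\in\mathbb R^{n\times M_d}$ span a space containing the columns of $L_{(d)}$. Let $P_d$ project onto the column space of a net point $U'$ with $\|U-U'\|\le\delta$. Then $\|(\mathrm{Id}-P_d)U\|\le\delta$, so $\|(\mathrm{Id}-P_d)L_{(d)}\|_F\le\delta\|\mathcal L\|_F$. Summing over the modes gives the claim. ∎

The upper bounds combine principal components with random projections.

**Lemma 3.3.** *Let $\mathcal K$ be normalized and $2\le q<\infty$. The constants below do not depend on $q$.*

*(a) For every $n$, some model of dimensions $(n,\dots,n)$ and norm at most one satisfies $\|\mathcal K-\mathcal L\|_q\le Dn^{-1/q}$.*

*(b) Suppose $\mathcal K$ has a model of dimensions $(n,\dots,n)$ and norm at most one. Let $M_d\le n$ and $m=n^{1-D}\prod_dM_d$. Then some model of dimensions $(M_1,\dots,M_D)$ satisfies $\|\mathcal K-\mathcal L\|_q\le C\sqrt{q/m}$. If all $M_d=M$, its norm can be taken to be at most $C(n/M)^{(D-1)/2}$.*

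*Proof.* (a) Pad the features with zeros if necessary. Let $P_d$ project onto the $n$ leading eigenvectors of $\Phi_d^{\mathrm T}\Phi_d/N$. This matrix has trace at most one, so its other eigenvalues are at most $1/n$.

Replace $\phi_d$ by $P_d\phi_d$, one mode at a time. Step $d$ changes an entry by $\langle(\mathrm{Id}-P_d)\phi_d(i_d),v\rangle$, where $\|v\|\le1$ and $v$ does not depend on $i_d$. This change is bounded by one and has mean square at most $1/n$. Its $q$-norm is therefore at most $n^{-1/q}$.

(b) If $q>m$, take $\mathcal L=0$. Otherwise $q\le m\le\min_dM_d$. Draw independent matrices $S_d\in\mathbb R^{M_d\times n}$ as in (F3). Use the features $S_d\phi_d(i)$ and the compatibility tensor

$$\mathcal C'(x_1,\dots,x_D)=\mathcal C(S_1^{\mathrm T}x_1,\dots,S_D^{\mathrm T}x_D).$$

Telescoping gives

$$\mathcal L_I-\mathcal K_I=\sum_d\big\langle(S_d^{\mathrm T}S_d-\mathrm{Id})\phi_d(i_d),v_d\big\rangle,$$

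where $v_d$ is independent of $S_d$ and $\|v_d\|\le\prod_{e<d}\|S_e\|\,\|S_e\phi_e(i_e)\|$. By (F3),

$$\big(\mathbb E|\mathcal L_I-\mathcal K_I|^q\big)^{1/q}\le C\sum_d\sqrt{\frac q{M_d}}\prod_{e<d}\sqrt{\frac n{M_e}}\le C\sqrt{\frac qm}.$$

Now replace by zero every new feature of norm greater than $3$. An affected entry has error at most one, so the $q$-th moment grows by at most $De^{-2m}\le D(q/m)^{q/2}$. By Markov's inequality, the claimed error bound holds with probability at least $3/4$.

Suppose all $M_d=M$. With probability at least $0.9$, all $\|S_d\|\le C\sqrt{n/M}$. Given such $S_2,\dots,S_D$, the value of $\mathcal C'$ at fixed unit vectors is a centred Gaussian of variance at most $C(n/M)^{D-1}/M$. A union bound over the net of (F1) gives $\|\mathcal C'\|_\sigma\le C(n/M)^{(D-1)/2}$ with conditional probability at least $0.9$. Both conclusions thus hold for some outcome. ∎

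### 3.1 Errors in the Mean

**Theorem 3.4.** *Let $2\le p<\infty$ and $\beta=\dfrac{D}{p(D-1)+2}$. For $1\le M\le cN$,*

$$e_p(N,M)\asymp\min\Big\{M^{-\beta},\ \sqrt{N^{D-1}/M^D}\Big\}.$$

*Proof.* Lemma 3.3(b) with $n=N$ gives the second upper bound. Applying (a) and then (b) gives, for any integer $n$ with $M\le n\le M^{p\beta}$, the error bound

$$Dn^{-1/p}+C\sqrt{n^{D-1}/M^D}\le Cn^{-1/p}.\tag{4}$$

Taking $n=\lfloor M^{p\beta}\rfloor$ gives the first upper bound.

For the lower bound we prove the following for a small constant $c_1>0$. Let $1/n\le\rho\le1$, with $\rho=1$ if $p=2$. Then

$$M^D\le c_1n^D\rho^{1-2/p}\quad\Longrightarrow\quad e_p(n,M)\ge c\,(n\rho^{1-2/p})^{-1/2}.\tag{5}$$

For small $c_1$, the hypothesis forces $n\ge100$. Put $T^2=k\rho^{2/p-1}$, so that $k\le T^2\le n^D$. Define the convex set

$$Q=\{\mathcal Z:\ \|\mathcal Z\|_\infty\le1/4,\ \|\mathcal Z\|_F\le T\}.$$

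For $E\in\mathfrak E$, let $f_E$ be the Frobenius distance from $\mathcal B$ to $E+Q$.

*Step 1: a good approximation makes some $f_E$ small.* Assume (3). Suppose that $\mathcal L$ has multilinear rank at most $(M,\dots,M)$ and that $\mathcal Z=\mathcal A-\mathcal L$ satisfies

$$\sum_I|\mathcal Z_I|^p\le4^{2-p}k/144.\tag{6}$$

Hölder's inequality gives $\|\mathcal Z\|_F\le T$, and hence $\|\mathcal L\|_F\le3n^{D/2}$. By Lemma 3.2, $\mathcal L$ is within $\sqrt k/40$ of some $E\in\mathfrak E$.

The entries of $\mathcal Z$ of modulus at most $1/4$ form an element of $Q$. By (6), the other entries have Frobenius norm at most $\sqrt k/12$. Also $\|\mathcal B-\mathcal A\|_F\le\sqrt k/12$. Adding the three distances gives $f_E\le\sqrt k/4$.

*Step 2: each $f_E$ is rarely small.* Let $P_E$ be the orthogonal projector onto $E$. The entries of $\mathcal B$ are independent and centred with variance $\rho$, so

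$$\mathbb E\|P_E\mathcal B\|_F^2=\rho\dim E\le c_1k^2/T^2.$$

With probability greater than $1/2$, we therefore have both $\|P_E\mathcal B\|_F\le2\sqrt{c_1}\,k/T$ and $0.9k\le|\Omega|\le1.1k$.

On this event, test against $\mathcal Y=\mathcal B-P_E\mathcal B$, which is orthogonal to $E$. For $\mathcal X\in E$ and $\mathcal Z\in Q$,

$$\begin{aligned}\langle\mathcal Y,\mathcal B-\mathcal X-\mathcal Z\rangle&=|\Omega|-\|P_E\mathcal B\|_F^2-\langle\mathcal B,\mathcal Z\rangle+\langle P_E\mathcal B,\mathcal Z\rangle\\&\ge\tfrac34|\Omega|-4c_1k-2\sqrt{c_1}\,k\ \ge\ 0.6k.\end{aligned}$$

Since $\|\mathcal Y\|_F\le\sqrt{1.1k}$, the median of $f_E$ is at least $\sqrt k/2$. Distance to a convex set is convex and $1$-Lipschitz, so (F2) gives

$$\mathbb P(f_E\le\sqrt k/4)\le4e^{-k/256}.$$

*Step 3: union bound.* By Lemma 3.2 and the hypothesis of (5),

$$\log|\mathfrak E|\le Dc_1^{1/D}n^2\,\rho^{(1-2/p)/D}\log(360D/\sqrt\rho)\le Cc_1^{1/D}n^2.$$

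By (2), this is at most $k/512$ for small $c_1$. As $4e^{-k/512}<1/2$, some outcome satisfies (3) and has $f_E>\sqrt k/4$ for all $E$.

For this outcome (6) fails for every $\mathcal L$, so $\|\mathcal A-\mathcal L\|_p\ge c\rho^{1/p}$. The tensor $\mathcal A/(C_*\sqrt{\rho n})$ is normalized, which proves (5).

*Step 4: choice of parameters.* Put $V=M^D/c_1$. The assumption $M\le cN$ gives $V\le N^D$.

If $V\le N^{D-1+2/p}$, take $n=\lceil V^{1/(D-1+2/p)}\rceil\le N$. Take $\rho=1/n$ if $p>2$, and $\rho=1$ if $p=2$. Then (5) and (1) give $e_p(N,M)\ge cn^{-1/p}\ge cM^{-\beta}$.

Otherwise $p>2$. Take $n=N$ and define $\rho\in(1/N,1]$ by $\rho^{1-2/p}=V/N^D$. Then (5) gives $e_p(N,M)\ge c\sqrt{N^{D-1}/M^D}$. ∎

**Remark 3.5.** This lower bound is stronger than a count of parameters suggests. For $p>2$ and $\rho=1/n$, the hard tensor is described by $O(n^{D-1}\log n)$ bits. Yet a model approximating it needs a compatibility tensor with at least $cn^{D-1+2/p}$ entries.

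### 3.2 Entrywise Errors

For entrywise errors we allow unequal dimensions. The bounds depend only on their product.

**Theorem 3.6.** *Let $1\le M_d\le N$, and suppose $m=N^{1-D}\prod_dM_d$ satisfies $m\le cN$. Then*

$$c\min\Big\{1,\sqrt{\frac{\log(eN/m)}m}\Big\}\le e_\infty(N;M_1,\dots,M_D)\le C\min\Big\{1,\sqrt{\frac{\log N}m}\Big\}.$$

*The upper bound holds without the restriction $m\le cN$.*

*Proof.* For the upper bound we may assume $N\ge2$. Use Lemma 3.3(b) with $n=N$ and $q=D\log N$, for which $\|\cdot\|_\infty\le e\|\cdot\|_q$. The zero tensor has error at most one.

For the lower bound take $n=N$. We show that, for a small constant $c_2>0$,

$$1\le s\le N/600,\quad m\le c_2s\log(N/s)\quad\Longrightarrow\quad e_\infty\ge\frac1{4C_*\sqrt s}.\tag{7}$$

Let $\rho=s/N$. Raise to $N$ every $M_d$ that exceeds $c_3N$, and let $P$ be the product of the new dimensions. This can only decrease the error, and $P\le c_3^{-D}c_2k\log(1/\rho)$. Choose first $c_3$ and then $c_2$ small. By Lemma 3.2 and (2), we can arrange that

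$$|\mathfrak E|\le\rho^{-k/10},\qquad12^P\le\rho^{-k/10}.$$

We count the values of $\mathcal B$ that satisfy (3) and have $\|\mathcal A-\mathcal L\|_\infty\le1/4$ for some $\mathcal L$ of the allowed rank. Such an $\mathcal L$ has $\|\mathcal L\|_F\le\frac54N^{D/2}$. Hence $\|\mathcal L-\mathcal X\|_F\le\sqrt k/96$ for some $\mathcal X\in E\in\mathfrak E$.

At most $k/144$ entries of $\mathcal L-\mathcal X$ exceed $1/8$ in modulus, and $\mathcal A$ and $\mathcal B$ differ in at most $k/144$ entries. So there is a set $J$ of at most $k/72$ positions outside which $|\mathcal B_I-\mathcal X_I|\le3/8$.

The number of choices for $J$, together with the values of $\mathcal B$ on $J$, is at most

$$\sum_{j\le k/72}\binom{N^D}j3^j\le(216e/\rho)^{k/72}\le\rho^{-k/36}.$$

Fix $E$ and $J$. For every possible pattern of $\mathcal B$ outside $J$, choose a corresponding $\mathcal X$ and restrict it to the complement of $J$. These restrictions lie in a space of dimension at most $P$. In the maximum norm they are bounded by $11/8$ and are $1/4$-separated. By (F1), there are at most $12^P$ of them.

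Each tensor counted has at least $0.9k$ nonzero entries, so it occurs with probability at most $\rho^{0.9k}$. The total probability is at most $\rho^{(0.9-0.2-1/36)k}<1/2$. Some outcome therefore satisfies (3) and has no such approximation. This proves (7).

Finally put $s_0=2m/(c_2\log(eN/m))$. If $m\le cN$ with $c$ small, then $N\ge600$ and $s_0\le m\le N/600$. It follows that $c_2s_0\log(N/s_0)\ge m$. The function $s\log(N/s)$ increases on $(0,N/e]$, so (7) applies with $s=\max\{1,s_0\}$. ∎

**Corollary 3.7 (Cost of the primal representation).** *Fix $\delta>0$ and let $N^{-1/2+\delta}\le\varepsilon\le c$. Up to constants depending on $D$ and $\delta$, the condition*

$$M_1\cdots M_D\ \ge\ N^{D-1}\varepsilon^{-2}\log N\qquad(M_d\le N)$$

*is necessary and sufficient for entrywise error $\varepsilon$ on all normalized kernel tensors. For $D=3$, the least total size of the matrices $\Phi_dC_{(d)}$ used by the primal representation of [21] has order*

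$$N^{7/3}\varepsilon^{-4/3}(\log N)^{2/3}.$$

*Proof.* Sufficiency is the upper bound of Theorem 3.6. Necessity follows from its lower bound when $m\le cN^{1-\delta}$. It is automatic for larger $m$, because $\varepsilon^{-2}\le N^{1-2\delta}$. For $D=3$ the total size is

$$N(M_1M_2+M_1M_3+M_2M_3)\ge3N(M_1M_2M_3)^{2/3},$$

with equality for equal dimensions. ∎

In particular, any one mode can be reduced to $O(\varepsilon^{-2}\log N)$ features. In the worst case, every other mode must then keep a constant fraction of its $N$ features.

### 3.3 Models of Bounded Norm

The random projections of Lemma 3.3 enlarge the compatibility tensor. We now show that this growth is necessary, up to a constant factor.

**Theorem 3.8.** *For $2\le p<\infty$, $M\ge1$ and $\Gamma\ge1$,*

$$\sup_Ne_p^\Gamma(N,M)\asymp\max\Big\{M^{-\beta},\ \big(\Gamma^{2/(D-1)}M\big)^{-1/p}\Big\}.$$

*Moreover, $e_\infty^\Gamma(N,M)\ge c$ whenever $1\le\Gamma\le c(N/M)^{(D-1)/2}$. For equal dimensions, the upper bound of Theorem 3.6 is attained with $\Gamma=C(N/M)^{(D-1)/2}$.*

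*Proof.* Let $C_1\ge1$ be the constant in the norm bound of Lemma 3.3(b). If $\Gamma\le C_1$, use Lemma 3.3(a) with $n=M$. Otherwise use (4) with

$$n=\big\lfloor\min\{M^{p\beta},\ (\Gamma/C_1)^{2/(D-1)}M\}\big\rfloor.$$

This proves the upper bound for finite $p$. The last assertion also follows from Lemma 3.3(b), and the lower bound $cM^{-\beta}$ follows from Theorem 3.4.

For the remaining lower bounds, allow $2\le p\le\infty$. Put $\Gamma'=C_*\Gamma$, $n=\lceil\lambda(\Gamma')^{2/(D-1)}M\rceil$ and $\rho=1/n$, where $\lambda\ge100$ is a large constant depending only on $D$. Thus $k=n^{D-1}$. Condition on a support with $|\Omega|\le1.1k$.

We claim that, with conditional probability at least $0.9$,

$$\langle\mathcal A,\overline{\mathcal L}\rangle<k/2\tag{8}$$

for every $\mathcal L$ with a model of dimensions $(M,\dots,M)$ and norm at most $\Gamma'$. Here the bar denotes entrywise clipping.

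Scale the model so that its features lie in the unit ball and its compatibility tensor has spectral norm at most $\Gamma'$. Every fibre of that tensor has length at most $\Gamma'$, so its Frobenius norm is at most $\Gamma'M^{(D-1)/2}\le\sqrt k/\lambda$.

Move each feature to a $1/(10D\Gamma')$-net of the unit ball. This changes every entry of $\mathcal L$ by at most $0.1$, and the left side of (8) by at most $0.11k$. The logarithm of the number of choices of rounded features is at most

$$DnM\log(30D\Gamma')\le Cn^2/\lambda\le k/440.$$

Fix one choice, and apply (F4) to the tensor products of features indexed by $\Omega'$. The supremum of $\langle\mathcal A,\overline{\mathcal L}\rangle$ over the compatibility tensor exceeds $3k/\lambda+0.1k$ with probability at most $e^{-k/220}$. A union bound proves (8).

Take an outcome satisfying both (3) and (8). Suppose $\|\mathcal A-\mathcal L\|_p\le n^{-1/p}/3$. Clipping does not increase any entrywise error, so Hölder's inequality on $\Omega'$ gives

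$$\langle\mathcal A,\overline{\mathcal L}\rangle\ge|\Omega'|-\tfrac13(1.1k)^{1-1/p}k^{1/p}\ge0.89k-0.37k>k/2.$$

This contradicts (8). Dividing by $C_*$, we get $e_p^\Gamma(n,M)\ge n^{-1/p}/(3C_*)$. Both remaining lower bounds now follow from (1). ∎

### 3.4 Higher-Order Kernel PCA

The higher-order kernel PCA of [21] uses a single feature map and a symmetric compatibility tensor. All the lower bounds above persist in this setting, with different constants.

Place the $D$ modes of $\mathcal A$ on disjoint blocks of $\mathbb R^{Dn}$ and average over the $D!$ orders of the arguments. The result is symmetric, has spectral norm at most $\|\mathcal A\|_\sigma$, and contains $\mathcal A/D!$ as a subtensor. Any approximation of it restricts to an approximation of that subtensor.

The feature map can moreover be the map $\varphi$ of the Gaussian kernel $e^{-(x-y)^2}$ on the real line. By Gershgorin's theorem, the Gram matrix of $\varphi(1),\dots,\varphi(Dn)$ has least eigenvalue at least $1/5$. So a linear map of norm at most $\sqrt5$ sends these features to the standard basis. Absorbing this map into the compatibility tensor costs a factor of at most $5^{D/2}$.

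### 3.5 The Truncated MLSVD

For $2<p<\infty$, truncating the MLSVD does not attain the optimal rate. Let $N=2M$, and take distinct weights $w_i\in[1/2,1]$. Put $\mathcal K_I=w_{i_1}$ if $i_1=i_2$, and $\mathcal K_I=0$ otherwise. This tensor is normalized, with coordinate features in the first two modes and the constant feature $1$ in the others.

Truncation to rank $(M,\dots,M)$ deletes the $M$ smallest weights. Its error is at least $\frac12(4M)^{-1/p}$. The optimal error is $O(M^{-\beta})$, and $\beta>1/p$.

## 4 Related Work

For matrices, the normalized kernels form the unit ball of the factorization norm $\gamma_2$. The logarithmic rank bound appears in Srebro and Shraibman [17], and Udell and Townsend [19] applied a version of it to latent variable models. Larsen and Nelson [10] and Alon and Klartag [1] proved lower bounds for Euclidean dimension reduction by encoding arguments. The proof of Theorem 3.6 follows that idea.

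The closest work on tensors is by Budzinskiy [3, 4]. He obtains logarithmic tensor-train ranks when the entrywise error is measured against a tensor-train or canonical factorization quasinorm. His results cover analytic functions of the higher-order inner product, including the polynomial and exponential kernels listed in [21]. Che, Wei and Wu [5] derive entrywise Tucker approximations by applying the matrix bound one mode at a time. These are upper bounds. Theorem 3.6 rules out polylogarithmic Tucker ranks when the error is measured against the spectral norm of the compatibility tensor. We know of no earlier determination of the rates in Theorems 3.4, 3.6 and 3.8.

Truncation followed by random projection is a classical device for Kolmogorov widths, and so are lower bounds by duality and averaging over sparse sign vectors; see Gluskin [9]. Malykhin [14] studies the related rigidity of independent systems. Widths concern a single approximating subspace. Here the subspace may depend on the tensor, which is why Theorem 3.4 needs an exponentially small failure probability.

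Theorem 3.1 combines the method of [8] with trimming in the style of Feige and Ofek [7]. Boedihardjo [2] bounds the spectral norm of a tensor with independent entries up to a polylogarithmic term. Lucca and Pesenti [13] and Zhou and Zhu [22] remove logarithmic losses for sparse tensors, the latter by treating the heavy terms jointly. Prochno [15] uses randomly signed cyclic tensors in the study of projective tensor products. Our contribution is the approximation theory built on such tensors.

## 5 Conclusions and Further Research

Bounded features and a bounded compatibility matrix guarantee a cheap primal kernel SVD. The same assumptions give much less for the kernel MLSVD. We have found the exact worst-case rate in every $p$-th mean with $2\le p<\infty$, the number of features needed for entrywise accuracy, and the trade-off between the dimension and the norm of the model.

Three questions remain. The bounds in Theorem 3.6 can differ by a factor of up to $\sqrt{\log N}$ when $m=N^{1-o(1)}$. Our hard compatibility tensors are random, and we have no explicit ones attaining these rates. Finally, the results are worst-case statements, and structured kernels can be far easier. It would be useful for kernel design to characterize the compatibility tensors that retain the Monte Carlo rate for all bounded feature maps.
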